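# HOW MUCH TIME VARIATION CAN ONE SEASON IDENTIFY? THE BEST AND WORST ROUND ROBINS FOR DYNAMIC BRADLEY–TERRY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a dynamic Bradley–Terry (BT) model with $M$ temporal basis functions per team, identification and stability are governed by the joint time–comparison design. This design has been studied for sparse and uneven schedules. We study it for the most balanced schedule, a round robin of $J$ teams, with the Fourier basis. All round robins are equivalent for the static model, but they differ sharply for the dynamic one. A round robin leaves at most $M(M-1)/2$ directions unidentified. For odd $J$ and $3\le M\le J-4$, exactly one schedule attains this maximum, up to relabeling: the standard circle method. At the other extreme, parameter counting forbids identification when $M>J/2$, and we show that this threshold is sharp. When the number of rounds is a prime $p\ge5$, an explicit reordering of the circle method identifies every $M\le(p-1)/2$. For all large $J$, there are round robins whose conditioning is within a constant factor of uniform sampling for all $M\le(1/2-\varepsilon)J$. No reordering of the circle method has this stability beyond order $J/\log J$.

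## 1 INTRODUCTION

We study how the calendar of a league limits what can be learned about changing team abilities. Anonymous (2027) expands each ability curve of the BT model (Bradley & Terry, 1952) in $M$ basis functions. That analysis rests on the smallest eigenvalue $\kappa$ of the joint time–comparison design: the model is identified exactly when $\kappa>0$, and the bound on ability error carries a factor $1/\kappa$. The motivation is irregular international play, which is contrasted with league play. We ask what $\kappa$ is in a league. Every pair meets equally often and no team misses more than one round, so the static design is perfect. However, the graph of each round is only a matching. The answer therefore depends on which fixtures are played when.

**Our Contributions** Our first contribution is to determine the worst round robin. We bound the nullity of the design over all schedules and show that, for odd $J$, equality characterizes the widely used circle method. For either parity, this method already fails to identify a constant plus one seasonal harmonic per team, however many games each fixture contains.

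Our second contribution is an explicit repair. When the number of rounds is a prime $p\ge5$, we keep the rounds of the circle method and permute those indexed by quadratic nonresidues. The model is then identified for all $M\le(p-1)/2$.

Third, we prove that $M=J/2$ is the sharp threshold for stable recovery. For any fixed fraction below one, a suitably scheduled large league is well conditioned even when the number of parameters is that fraction of the number of fixtures. We also show that such schedules cannot be obtained by reordering the circle method.

**Related Work on Dynamic Designs and Schedules** The general sufficient condition for good conditioning in Anonymous (2027) is a spectral gap at every time, which a matching on three or more teams does not have. That paper also refers to an appendix of locally disconnected examples, which we have not seen. Local methods rely on connectivity of the graph aggregated over a window (Bong et al., 2020; Karlé & Tyagi, 2023). Araya et al. (2023) require connected snapshots. Tyagi (2025) allows disconnected ones, but notes that for snapshots ordered in time the bounds are informative only under connectivity. Lambrechts et al. (2018) prove a different extremal property of the circle method: it maximizes carry-over for even $J$.

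If every fixture had its own generic time, identification up to $J/2$ would follow from spanning-tree packing and matroid union (Whiteley, 1988). That argument says nothing about conditioning, and it does not apply to a league, where about $J/2$ fixtures share each of a set of equally spaced times.

Our null space is a space of generalized splines on the complete graph (Gilbert et al., 2016). The dimension bound in Theorem 1(a) adapts the filtration argument of Guillemin & Zara (2001); the new part of that theorem is the equality case. Its last step is related to Jamison's (1986) theorem on point sets with few slopes. Theorem 2 borrows the reduction modulo $1-\omega$ used to prove Chebotarev's theorem (Tao, 2005). The building blocks in Theorem 3 are matrix-weighted expanders of the kind introduced by Hansen (2021). We obtain them from Bordenave & Collins (2019) and pack them using Kim et al. (2019). To join them, we adapt Beurling's weak-limit method and a transfer from uniform to $L^2$ sampling inequalities (see Olevskii & Ulanovskii, 2012).

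## 2 METHODOLOGY

Let $J\ge3$ be the number of teams. The number of rounds is $N=J$ for odd $J$ and $N=J-1$ for even $J$, so $N$ is always odd. Round $r\in\mathbb Z_N$ is played at time $t_r=r/N$. A *round robin* assigns a round $r_{ij}=r_{ji}$ to each pair of teams so that no team has two fixtures in one round. For odd $J$, team $i$ has one free round, which we denote by $r_{ii}$. Each fixture consists of $m$ games. Games are independent, and $i$ beats $j$ with probability $\sigma\{\beta_i(t)-\beta_j(t)\}$ at $t=t_{r_{ij}}$, where $\sigma$ is the logistic function.

Throughout, $M=2K+1\le N$ is odd. Let $\mathcal B_M$ be the space of vectors $h=(h_i)$ of real, 1-periodic trigonometric polynomials of degree at most $K$ with $\sum_ih_i=0$. For $v\in\mathbb R^J$, put
$$E_r(v)=\sum_{\{i,j\}:\,r_{ij}=r}(v_i-v_j)^2\le2\|v\|^2 .$$
For the uniform distribution on fixtures, the quantities defined by Anonymous (2027) become
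$$\mathcal A(h)=\sum_i\int_0^1h_i^2=\frac1N\sum_r\|h(t_r)\|^2,\qquad \mathcal P(h)=\binom J2^{-1}\sum_rE_r\{h(t_r)\},$$
and $\kappa_M=\inf_{0\ne h\in\mathcal B_M}\mathcal P(h)/\mathcal A(h)$.

Every round robin has $\kappa_1=2/(J-1)$. This is also the value of $\kappa_M$, for every $M$, when pairs and times are sampled uniformly and independently. We therefore study the *relative conditioning* and the *nullity*
$$\bar\kappa_M=\frac{\kappa_M}{\kappa_1}=\inf_{0\ne h\in\mathcal B_M}\frac{\sum_rE_r\{h(t_r)\}}{J\,\mathcal A(h)}\in[0,1],\qquad \nu_M=\dim\{h\in\mathcal B_M:\mathcal P(h)=0\}. \tag{1}$$
The model is identified if and only if $\nu_M=0$, or equivalently $\bar\kappa_M>0$. There are $(J-1)M$ parameters and $\binom J2$ fixtures, so
$$\bar\kappa_M=0\quad\text{for every round robin when } M>J/2. \tag{2}$$

**The circle method** Label $N$ teams by $\mathbb Z_N$ and set $r_{ij}=i+j$. If $J$ is even, the remaining team $\infty$ meets team $i$ in round $2i$. The familiar rotating-table rule, $i+j=2r$, differs only by a relabeling. A *reordering* by a permutation $\tau$ of $\mathbb Z_N$ plays the fixtures of circle round $\tau(r)$ in round $r$.

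## 3 STATISTICAL PROPERTIES

We first characterize the least informative schedule. We then turn to the most informative ones, for identification and for conditioning. Proofs are given in the Appendix.

**Theorem 1 (The worst round robin).**

*(a) Every round robin satisfies $\nu_M\le\binom M2$.*

*(b) The circle method satisfies $\nu_M=\binom M2$ for odd $J$, and $\nu_M\ge\binom{M-1}2$ for even $J$.*

*(c) Let $J$ be odd. If a round robin satisfies $\nu_M=\binom M2$ for a single $M$ with $3\le M\le J-4$, then it is the circle method up to relabeling the teams.*

The simplest unidentified direction is the centered version of the wave
$$h_i(t)=\cos(2\pi t-4\pi i/N),\qquad h_\infty(t)=1. \tag{3}$$
When $i$ meets $j$, both curves equal $\cos\{2\pi(i-j)/N\}$. When $i$ meets $\infty$, both equal 1. Every game is thus a fair coin toss under both $h$ and $-h$, although these two leaderboards are reverses of each other at all times. This happens even though any two consecutive rounds form a connected graph.

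The next result shows that the failure can be removed by changing only the order of the rounds.

**Theorem 2 (Explicit identification).** *Let $N=p\ge5$ be prime, so that $J\in\{p,p+1\}$. Reorder the circle method by*
$$\tau(r)=r\ \text{ if $r$ is a square modulo $p$},\qquad \tau(r)=4r\ \text{ otherwise}.$$
*Then $\nu_M=0$ for every $M\le(p-1)/2$.*

This covers every odd $M$ permitted by (2), except $M=J/2$ when $J\equiv2\pmod4$. However, a design of full rank may still be poorly conditioned, and for reorderings this is unavoidable.

**Proposition 1 (Limit of reordering).** *For any sequence of reorderings of the circle method, $\bar\kappa_M\to0$ whenever $M\log J/J\to\infty$.*

Other round robins remain well conditioned up to any fixed fraction of the counting bound.

**Theorem 3 (Sharp threshold for stability).** *There is a sequence of round robins, one for each $J$, with the following property. For every $0<\gamma<1/2$ there are $c_\gamma>0$ and $J_\gamma$ such that*
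$$\bar\kappa_M\ge c_\gamma\qquad\text{for all } J\ge J_\gamma\text{ and } M\le\gamma J.$$

By (2), the constant $1/2$ cannot be increased. The schedules do not depend on $M$ or $\gamma$, so the basis dimension can be chosen after the season.

We next translate these results into estimation error. Fix $B>0$, let $\Theta=\{\boldsymbol\beta\in\mathcal B_M:\max_i\|\beta_i\|_\infty\le B\}$, and let $\widehat{\boldsymbol\beta}$ maximize the likelihood over $\Theta$.

**Corollary 1.** *On the schedules of Theorem 3, for $J\ge J_\gamma$, $M\le\gamma J$ and $m\ge1$,*
$$\sup_{\boldsymbol\beta^0\in\Theta}\mathbb E\,\frac{\mathcal A(\widehat{\boldsymbol\beta}-\boldsymbol\beta^0)}J\le\frac1{c_\gamma\,\sigma'(2B)^2}\cdot\frac M{mJ}.$$
*Under the circle method, the same worst-case risk is at least $B^2/8$ for every estimator, every $M\ge3$ and every $m$.*

The upper bound has the order of the number of parameters per team divided by the number of games per team.

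## 4 AN EXAMPLE WITH TWENTY TEAMS

A single round robin of 20 teams has 19 rounds and 190 fixtures. The model with $M=9$ has 171 parameters. Under the circle method, Theorem 1 shows that at least 28 directions are unidentified. By Theorem 2, playing the same rounds in the order
$$0,1,8,12,4,5,6,7,13,9,2,11,10,14,18,3,16,17,15$$
identifies all 171 parameters. The next model, $M=11$, has 209 parameters and is identified by no schedule.

## 5 DISCUSSION

Balance of the aggregate comparison graph says little about the dynamic design. Among round robins, the number of recoverable Fourier coefficients per team ranges from 1 to $(1/2-o(1))J$, and the standard calendar lies at the lower end. A penalty can make the fit unique on that calendar, but it then selects among leaderboards that the data cannot distinguish.

Our results have three limitations. The characterization in Theorem 1(c) is for odd $J$; for even $J$ we show only that the circle method is within $M-1$ of the largest possible nullity. The schedules and constants in Theorem 3 are not explicit. Finally, all results concern the Fourier basis, and we do not determine the thresholds for splines.

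## REPRODUCIBILITY AND AI USE STATEMENT

This manuscript was written by an AI system and reports no numerical experiments. The three external results used in the proof of Theorem 3 are stated in Appendix C.

## APPENDIX A: PROOF OF THEOREM 1

Let $\omega=e^{2\pi\mathrm i/N}$ and $z_{ij}=\omega^{r_{ij}}$. For fixed $i$, the numbers $z_{ij}$ are distinct. Given a set $I$ of teams and nonzero complex weights $w_{ij}$ on ordered pairs, let $V_d(I,w)$ be the space of tuples $(p_i)_{i\in I}$ of complex polynomials of degree less than $d$ such that
$$w_{ij}\,p_i(z_{ij})=w_{ji}\,p_j(z_{ij})\qquad(i\ne j).$$
Write $V_d$ when $I$ contains all teams and $w\equiv1$.

With $z=e^{2\pi\mathrm it}$, multiplication by $z^K$ identifies complex trigonometric polynomials of degree at most $K$ with polynomials of degree less than $M$. Complexification preserves nullity. The space $V_M$ is the direct sum of its centered tuples and the tuples with all entries equal. Hence
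$$\dim V_M=\nu_M+M. \tag{4}$$

### A.1 The upper bound and the circle method

**Lemma 1.** *Let $A\subseteq I$ have size $a\le d$. The subspace of $V_d(I,w)$ on which $p_i=0$ for all $i\in A$ has dimension at most $\binom{d-a+1}2$ and codimension at most $\binom{d+1}2-\binom{d-a+1}2$.*

*Proof.* Order $I$ with $A$ first, and let $W_k$ be the subspace on which the first $k$ polynomials vanish. On $W_k$, the next polynomial has $k$ prescribed distinct roots. Thus $\dim W_k/W_{k+1}\le\max(d-k,0)$. Sum over $k\ge a$ and over $k<a$, respectively. ∎

Taking $a=0$ gives $\dim V_M\le\binom{M+1}2$, which is part (a) by (4).

For part (b), let $F(x,y)$ be a symmetric polynomial of degree less than $M$ in each variable, and set $p_i(z)=F(\omega^i,\omega^{-i}z)$ for $i\in\mathbb Z_N$. Then
$$p_i(\omega^{i+j})=F(\omega^i,\omega^j)=p_j(\omega^{i+j}).$$
The map $F\mapsto(p_i)$ is injective because $M\le N$, and its domain has dimension $\binom{M+1}2$. This proves the odd case.

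For even $J$, require also that the $M-1$ coefficients of odd degree in $F(x,x)$ vanish. Then $F(x,x)=p_\infty(x^2)$ with $\deg p_\infty<M$, and $p_\infty(\omega^{2i})=p_i(\omega^{2i})$. Hence $\nu_M\ge\binom M2-(M-1)=\binom{M-1}2$.

### A.2 The equality case

Assume that $J=N$, that $3\le M\le J-4$, and that $\dim V_M=\binom{M+1}2$. We construct a nontrivial element of $V_2$ and then read the schedule from it.

**Step 1: five planes.** Let $D$ be any set of five teams. Choose a set $A$ of $M-2$ teams disjoint from $D$. Let $U\subset V_M$ be the subspace vanishing on $A$, and for $i\in D$ let $U_i\subset U$ be the subspace that also vanishes at $i$. The two bounds of Lemma 1 give
$$\dim U=3,\qquad\dim U_i=1,\qquad U_i\cap U_j=0\quad(i\ne j).$$

For $p\in U$ and $i\in D$, the polynomial $p_i$ is divisible by $q_i(z)=\prod_{a\in A}(z-z_{ia})$, and the quotient has degree at most one. Let $\ell_i(z)\in U^*\cong\mathbb C^3$ be the functional $p\mapsto(p_i/q_i)(z)$. It is affine in $z$, and its values span the plane $\Pi_i$ annihilating $U_i$. The five planes are distinct. With $w_{ij}=q_i(z_{ij})\ne0$,
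$$w_{ij}\,\ell_i(z_{ij})=w_{ji}\,\ell_j(z_{ij})\qquad(i,j\in D,\ i\ne j). \tag{5}$$
A homogeneous form on $U^*$ that vanishes at $\ell_i(z)$ for all $z$ vanishes on $\Pi_i$. A form of degree at most four that vanishes on all five planes is zero.

**Step 2: removing the weights.** For quadratic forms $Q,R$ on $U^*$, consider the tuple
$$\big(Q\{\ell_i(z)\}-zR\{\ell_i(z)\}\big)_{i\in D}.$$
By (5), it lies in $V_4(D,w^2)$, which has dimension at most 10 by Lemma 1. The pairs $(Q,R)$ form a space of dimension 12. Hence two linearly independent pairs $(Q_1,R_1)$ and $(Q_2,R_2)$ give the zero tuple. None of these four forms is zero, since its partner would then vanish on all five planes.

The quartic $Q_1R_2-Q_2R_1$ vanishes on all five planes, so it is zero. By unique factorization,
$$(Q_k,R_k)=G_k\cdot(F,H),\qquad k=1,2,$$
where $F,H$ are coprime forms and $G_1,G_2$ are linearly independent forms of equal degree. That degree is therefore 1 or 2. For all $i\in D$ and $k=1,2$,
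$$G_k\{\ell_i(z)\}\,\big[F\{\ell_i(z)\}-zH\{\ell_i(z)\}\big]\equiv0 .$$
If the degree were 2, then $F,H$ would be nonzero constants and $G_1$ would vanish on all five planes, which is impossible. So $G_1,G_2$ are independent linear forms, and so are $F,H$.

Two independent linear forms cannot both vanish on a plane. Applied to $G_1,G_2$, this gives $F\{\ell_i(z)\}=zH\{\ell_i(z)\}$ for every $i\in D$. Comparing degrees shows that $H\{\ell_i(z)\}$ is a constant $c_i$. Applied to $F,H$, the same fact gives $c_i\neq0$. Applying $H$ to (5) gives $w_{ij}c_i=w_{ji}c_j$. Consequently, for every $p\in U$,
$$\tilde p=\big(p_i/(c_iq_i)\big)_{i\in D}\in V_2(D,1).$$

**Step 3: a global linear solution.** Fix two teams, called 1 and 2, and let $D$ contain both. Choose $0\ne p\in U_1$. Then $\tilde p_1=0$ and $\tilde p_2\ne0$, so after scaling $\tilde p_2=z-z_{12}$. For any other $j\in D$, the polynomial $\tilde p_j$ is determined by its two values
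$$\tilde p_j(z_{1j})=0,\qquad\tilde p_j(z_{2j})=z_{2j}-z_{12}.$$
It therefore does not depend on $D$. Every pair of teams lies in some such $D$, so these polynomials form an element of $V_2$ whose entries are not all equal. Subtracting their mean gives numbers $a_i,b_i$, not all zero, with $\sum_ia_i=\sum_ib_i=0$ and
$$a_iz_{ij}+b_i=a_jz_{ij}+b_j\qquad\text{for all } i,j. \tag{6}$$
For $i=j$, with $z_{ii}$ given by the free round, (6) holds trivially.

**Step 4: recovering the schedule.** Since $|z_{ij}|=1$, (6) gives $|a_i-a_j|=|b_i-b_j|$. Squaring and summing over $j$ yields
$$N|a_i|^2+\sum_j|a_j|^2=N|b_i|^2+\sum_j|b_j|^2 .$$
Summing over $i$ shows that the two sums agree, so $|a_i|=|b_i|$ for all $i$.

For fixed $i$, the $z_{ij}$ run through all $N$th roots of unity. Summing (6) over $j$ therefore gives
$$b_i=\frac1N\sum_ja_jz_{ij}. \tag{7}$$
Taking $i$ with $|a_i|$ maximal shows that all $|a_j|$ are equal, and hence positive. Equality then holds in the triangle inequality in (7) for every $i$. Thus $z_{ij}=b_i/a_j$ for all $i,j$, and so $z_{ij}z_{11}=z_{i1}z_{1j}$.

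Give team $i$ the label $x_i=r_{1i}-r_{11}/2\in\mathbb Z_N$, which is defined because $N$ is odd. The labels are distinct, and $r_{ij}=x_i+x_j$. This is the circle method. ∎

## APPENDIX B: REORDERINGS OF THE CIRCLE METHOD

### B.1 Proof of Theorem 2

Multiplication by 4 permutes the nonsquares, so $\tau$ is a permutation. By Euler's criterion,
$$\tau(r)=\big(5r-3r^{(p+1)/2}\big)/2\quad\text{in }\mathbb F_p .$$
This polynomial has degree exactly $(p+1)/2$, since $p\ge5$.

Let $(f_i)\in V_M$. By (4), we must show that all $f_i$ are equal. For all $i,r\in\mathbb Z_p$ we have $f_i(\omega^r)=f_{\tau(r)-i}(\omega^r)$. The polynomials $P_k=\sum_{i\in\mathbb Z_p}\omega^{ki}f_i$ therefore satisfy
$$P_k(\omega^r)=\omega^{k\tau(r)}P_{-k}(\omega^r)\qquad(r\in\mathbb Z_p). \tag{8}$$
Fix $k\ne0$ and define the following elements of $\mathbb Z[\omega]$:
$$x_r=\frac{\omega^r-1}{\omega-1},\qquad y_r=\frac{\omega^{k\tau(r)}-1}{\omega-1}.$$
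Let $S(x)$ and $T(x)$ be the polynomials $P_k-P_{-k}$ and $(\omega-1)P_{-k}$ evaluated at $1+(\omega-1)x$. Both have degree less than $M$, and (8) reads $S(x_r)=y_rT(x_r)$.

Consider the $p\times2M$ matrix with columns $(x_r^a)_r$ and $(y_rx_r^a)_r$ for $0\le a<M$. The ring homomorphism $\mathbb Z[\omega]\to\mathbb F_p$ with $\omega\mapsto1$ sends $x_r$ to $r$ and $y_r$ to $k\tau(r)$. The columns become polynomial functions of $r$ of degrees $a$ and $(p+1)/2+a$. Since $M\le(p-1)/2$, these degrees are distinct and at most $p-1$. The reduced columns are thus independent over $\mathbb F_p$, so some maximal minor of the original matrix is nonzero.

It follows that $S=T=0$, and hence $P_k=0$ for every $k\ne0$. So the $f_i$ with $i\in\mathbb Z_p$ coincide. If $J=p+1$, then $f_\infty$ agrees with their common value at $p\ge M$ points and is equal to it. ∎

### B.2 Proof of Proposition 1

Let $Q\ge2$ and $\ell\ge1$ be integers with $Q^{2\ell+1}<N$, and represent rounds by integers $|r|<N/2$. By Dirichlet's pigeonhole argument, there is a nonzero $k\in\mathbb Z_N$ such that $k\tau(r)/N$ is within $1/Q$ of an integer for all $|r|\le\ell$.

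Put $v_i=\cos(2\pi ki/N)$, and $v_\infty=0$ if $J$ is even. Then $v$ is centered and $\|v\|^2=N/2$, so $E_r(v)\le N$ for every $r$. If $|r|\le\ell$ and $i+j=\tau(r)$, then $|v_i-v_j|\le2\pi/Q$. For these rounds, $E_r(v)\le2\pi^2N/Q^2+1$.

The Dirichlet kernel $g(t)=\sum_{|a|\le K}e^{2\pi\mathrm iat}$ satisfies $\sum_rg(t_r)^2=NM$ and $|g(t_r)|\le N/(2|r|)$ for $r\neq0$. Hence $\sum_{|r|>\ell}g(t_r)^2\le N^2/(2\ell)$. Substituting $h=gv$ in (1), with $\mathcal A(h)=MN/2$, gives
$$\bar\kappa_M\le\frac{4\pi^2}{Q^2}+\frac2N+\frac N{M\ell}.$$
For fixed $Q$ we can take $\ell\sim\log N/(2\log Q)$. Then $\limsup\bar\kappa_M\le4\pi^2/Q^2$, and $Q$ is arbitrary. ∎

## APPENDIX C: PROOF OF THEOREM 3

We construct a well-conditioned block of $L$ rounds, fill almost the whole season with copies of it, and show that no trajectory can concentrate at the boundaries between copies. We use three known results. In the first two, $L\ge3$ is fixed and $S_1,\dots,S_L$ are the permutation matrices of independent uniform perfect matchings on $n$ points, with $n$ even and tending to infinity.

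**(F1)** (Bordenave & Collins, 2019, Theorem 2.) For fixed Hermitian $d\times d$ matrices $a_r$, the largest eigenvalue of $\sum_ra_r\otimes S_r$ on $\mathbb C^d\otimes\mathbf 1^\perp$ converges in probability to the top of the spectrum of the corresponding operator on the properly edge-colored $L$-regular tree.

**(F2)** (Janson, 1995; see also Wormald, 1999.) For fixed $s$, the probability that the matchings are edge-disjoint and their union has girth greater than $s$ stays bounded away from zero.

**(F3)** (Kim et al., 2019, Corollary 1.5, applied to $K_n$.) Fix $\Delta$ and $\alpha>0$, and let $n$ be large. Suppose a list of regular $n$-vertex graphs has degrees at most $\Delta$ summing to $n-1$, and includes at least $\alpha n$ Hamilton cycles. Then $K_n$ decomposes into edge-disjoint copies of these graphs.

### C.1 Good blocks

Let $\psi(\rho)=1-2\sqrt{\rho(1-\rho)}$, which is positive and decreasing on $(0,1/2)$. For odd $d<L/2$, let $T_d$ be the $d$-dimensional space of real functions on $\mathbb Z_L$ with frequencies at most $(d-1)/2$ in absolute value. It is translation invariant, so its orthogonal projection has constant diagonal $\rho=d/L$. Hence
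$$f(r)^2\le\rho\|f\|^2\qquad(f\in T_d). \tag{9}$$
Call a sequence of $L$ rounds, indexed by $\mathbb Z_L$, *good* if for every odd $d<L/2$,
$$\sum_{r\in\mathbb Z_L}E_r\{g(r)\}\ge\tfrac12\psi(d/L)\|g\|^2\quad\text{whenever all } g_i\in T_d\text{ and }\textstyle\sum_ig_i=0, \tag{10}$$
where $\|g\|^2=\sum_{i,r}g_i(r)^2$.

**Lemma 2.** *For $L\ge3$ and all large even $n$, there are $L$ edge-disjoint perfect matchings on $n$ points that are good and remain good after any one point is deleted.*

*Proof.* Consider first a properly edge-colored tree with root $o$, with a function $g_u\in T_d$ at each vertex. For $u\ne o$, let $u'$ be the parent of $u$ and $r_u$ the color of $uu'$. Put $\theta=\sqrt{(1-\rho)/\rho}>1$. As in the usual Schur test, bound each edge term by
$$2g_u(r_u)g_{u'}(r_u)\le\theta g_u(r_u)^2+\theta^{-1}g_{u'}(r_u)^2 .$$
By (9), the terms on the right that involve a given vertex $u$ sum to at most $\{\theta\rho+\theta^{-1}(1-\rho)\}\|g_u\|^2$. Therefore
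$$\sum_{u\ne o}2g_u(r_u)g_{u'}(r_u)\le\{1-\psi(\rho)\}\|g\|^2. \tag{11}$$
Because $\theta>1$, (11) remains true if, for each child $u$ of the root, its term is replaced by $g_u(r_u)^2$.

Now take random matchings. Let $a_r$ be the operator on $T_d$ with quadratic form $f(r)^2$. The left side of (10) is
$$\mathcal E(g)=\|g\|^2-\Big\langle g,\sum_r(a_r\otimes S_r)g\Big\rangle .$$
Choose an integer $R\ge8/\min_d\psi(d/L)$. There are finitely many $d$. By (F1), (F2) and (11), for large $n$ there are edge-disjoint matchings whose union has girth greater than $4R+1$ and for which $\mathcal E(g)\ge\frac34\psi(\rho)\|g\|^2$ for all $d$ and all centered $g$. These matchings are good.

Delete a point $o$. The ball of radius $2R$ about $o$ induces a tree. Let $g$ be centered on the remaining points with $\|g\|=1$, and set $g_o=0$. The left side of (10) becomes
$$\mathcal E_o(g)=\mathcal E(g)-\sum_{u\sim o}g_u(r_u)^2 .$$
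For some $1\le k\le R$, the vertices at distance $2k-1$ or $2k$ from $o$ carry squared norm at most $1/R$. Write $g=g'+g''$, where $g'$ is the restriction to the ball of radius $2k-1$. Only edges between these two spheres contribute cross terms, so
$$\mathcal E_o(g)\ge\mathcal E_o(g')+\mathcal E_o(g'')-1/R .$$
The modified form of (11) gives $\mathcal E_o(g')\ge\psi(\rho)\|g'\|^2$.

The function $g''$ vanishes at $o$ and its neighbors, so $\mathcal E_o(g'')=\mathcal E(g'')$. Centering does not change $\mathcal E$. The ball has at most $L^{2R}$ vertices, so $\|\sum_ug''_u\|^2=\|\sum_ug'_u\|^2\le L^{2R}$. Thus $\mathcal E(g'')\ge\frac34\psi(\rho)(\|g''\|^2-L^{2R}/n)$. For large $n$,
$$\mathcal E_o(g)\ge\tfrac34\psi(\rho)-1/R-L^{2R}/n\ge\tfrac12\psi(\rho).\qquad∎$$

### C.2 Filling the season

Call a sequence of rounds indexed by $\mathbb Z$ *$L$-tiled* if it consists of good blocks of $L$ consecutive rounds, with at most one spare round between successive blocks.

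**Lemma 3.** *For $L\ge3$ and all large $J$, there is a round robin whose periodic extension is $L$-tiled.*

*Proof.* Put $n=N+1$, and let $H$ be the $L$-regular union of the matchings of Lemma 2. Set $b=\lceil N/(L+1)\rceil$ and $s=N-bL$. Then $N/(L+1)-L\le s\le b$, so $\lfloor s/2\rfloor\ge n/(4L)$ for large $n$.

By (F3), $K_n$ decomposes into $b$ copies of $H$, $\lfloor s/2\rfloor$ Hamilton cycles, and one perfect matching if $s$ is odd. Each copy of $H$ splits into a good block. Each Hamilton cycle splits into two perfect matchings, because $n$ is even. This gives $s\le b$ spare rounds, and we place at most one after each block. If $J$ is odd, delete one point. The blocks remain good by Lemma 2. ∎

### C.3 Joining the blocks

Fix $0<\gamma<1/2$ and put $\eta=(1/2-\gamma)/4$. Constants $C$ depend only on $\gamma$. A bounded sequence on $\mathbb Z$ has *band* $b<1$ if its Fourier transform, as a distribution on $\mathbb R/\mathbb Z$, is supported in $[-b/2,b/2]$. This property is preserved by translations and by bounded pointwise limits. For $k\ge2$, define
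$$w_k(x)=\left\{\frac{\sin(\pi\eta x/k)}{\pi\eta x/k}\right\}^k .$$
This sequence is summable, and $|w_k|\le w_k(0)=1$. It is an average of characters with frequencies in $[-\eta/2,\eta/2]$. Multiplication by a translate of $w_k$ therefore increases the band by at most $\eta$.

**Lemma 4.** *There is $A=A(\gamma)$ such that, for every $J$, every $L\ge A$, every $L$-tiled sequence of rounds, and every centered $f:\mathbb Z\to\mathbb R^J$ of band $\gamma+\eta$,*
$$\sup_x\|f(x)\|^2\le A^2\sup_xE_x\{f(x)\}.$$

*Proof.* Normalize $\sup_x\|f(x)\|=1$, put $\delta^2=\sup_xE_x\{f(x)\}$, and assume $L\ge1/\eta$. Let $\operatorname{dep}(x)$ be the distance from $x$ to the nearest integer outside its block, with $\operatorname{dep}(x)=0$ for a spare round.

**Step 1: decay inside a block.** We claim that
$$\|f(x_0)\|\le C\big(\delta\sqrt D+e^{-\eta D}\big)\qquad\text{for all integers }0\le D\le\operatorname{dep}(x_0). \tag{12}$$
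Put $k=\lfloor\pi\eta D/e\rfloor$. If $k<2$, then $\eta D$ is bounded and (12) is trivial. Otherwise $|w_k(x)|\le e^{-k}(D/|x|)^k$ for $|x|\ge D$. Hence
$$\zeta:=\sum_{|x|\ge D}|w_k(x)|\le2e^{-k}\Big(1+\frac D{k-1}\Big)\le Ce^{-\eta D},\qquad\sum_xw_k(x)^2\le CD .$$

The sequence $g(x)=w_k(x-x_0)f(x)$ is summable and centered, and has band $\gamma+2\eta$. Its periodization $\tilde g(x)=\sum_{j\in\mathbb Z}g(x+jL)$ has discrete Fourier coefficients $\hat g(a/L)$, $a\in\mathbb Z_L$. The coordinates of $\tilde g$ therefore lie in $T_d$ for an odd $d$ with
$$d\le(\gamma+2\eta)L+1\le(\gamma+3\eta)L<L/2 .$$
On the block $I$ containing $x_0$,
$$\|\tilde g-g\|_{\ell^2(I)}\le\sum_{x\notin I}\|g(x)\|\le\zeta,\qquad\sum_{x\in I}E_x\{g(x)\}\le C\delta^2D .$$
Apply (10) to $\tilde g$, and use $E_x(v)\le2\|v\|^2$ for the difference $\tilde g-g$. This gives
$$\|f(x_0)\|\le\|\tilde g\|_{\ell^2(I)}+\zeta\le\Big\{\frac2{\psi(\gamma+3\eta)}\Big\}^{1/2}\big(C\delta\sqrt D+\sqrt2\,\zeta\big)+\zeta,$$
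which proves (12).

**Step 2: no concentration at a boundary.** Suppose the lemma is false. Then for every large integer $A$ there is a normalized counterexample $f_A$ with $L\ge A$ and $\delta<1/A$. The number of teams and the rounds may depend on $A$. Translate so that $\|f_A(0)\|\ge1/2$, and set
$$u_A(x)=\langle f_A(x),f_A(0)\rangle .$$
These scalar sequences have band $\gamma+\eta$ and satisfy $|u_A(x)|\le\|f_A(x)\|\le1$. Along a subsequence they converge pointwise to a sequence $u$ of band $\gamma+\eta$ with $u(0)\ge1/4$.

Let $a_A$ be a block endpoint nearest to 0. Along a further subsequence, either $|a_A|\to\infty$ or $a_A$ equals a constant $a$.

In the first case, $\operatorname{dep}(0)\to\infty$. Then (12) gives $|u(0)|\le Ce^{-\eta D}$ for every $D$, a contradiction.

In the second case, $\operatorname{dep}(x)\ge|x-a|-1$ for each fixed $x$ and all large $A$, because $L\to\infty$. Letting $A\to\infty$ in (12) gives $|u(x)|\le Ce^{-\eta|x-a|}$ for all $x$. The Fourier series of $u$ is then real analytic. It vanishes on an arc because $\gamma+\eta<1$. Hence $u=0$, again a contradiction. ∎

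### C.4 Completion of the proof

By Lemma 3, we can choose $L(J)\to\infty$ slowly enough that every large $J$ has a round robin with an $L(J)$-tiled extension. For the remaining $J$, take any round robin. This choice does not involve $\gamma$.

Let $J$ be large enough that $L(J)\ge A(\gamma)$, and let $h\in\mathcal B_M$ with $M\le\gamma J$. Since $2K\le\gamma(N+1)-1\le\gamma N$, the sequence $x\mapsto h(x/N)$ has band $\gamma$. For each $x_0$, apply Lemma 4 to $w_2(x-x_0)h(x/N)$ and bound the supremum on the right by a sum:
$$\|h(x_0/N)\|^2\le A^2\sum_{y\in\mathbb Z}w_2(y)^2\,E_{x_0+y}\{h((x_0+y)/N)\}.$$
Summing over one period of $x_0$ gives
$$N\mathcal A(h)\le A^2\|w_2\|_{\ell^2}^2\sum_{r\in\mathbb Z_N}E_r\{h(t_r)\}.$$
Since $N\ge J/2$, (1) yields $\bar\kappa_M\ge c_\gamma:=1/(2A^2\|w_2\|_{\ell^2}^2)$. ∎

## APPENDIX D: PROOF OF COROLLARY 1

Put $h=\widehat{\boldsymbol\beta}-\boldsymbol\beta^0$, and let $Xh$ be its vector of contrasts over the fixtures. Let $\xi$ be the vector of centered win counts. Its entries are independent, with variance at most $m/4$. All log odds on $\Theta$ lie in $[-2B,2B]$, so optimality of $\widehat{\boldsymbol\beta}$ and Taylor's theorem give
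$$\tfrac12m\,\sigma'(2B)\|Xh\|^2\le\langle\xi,Xh\rangle\le\|\Pi\xi\|\,\|Xh\|,$$
where $\Pi$ is the orthogonal projection onto $X\mathcal B_M$. Since $\mathbb E\|\Pi\xi\|^2\le mJM/4$, we obtain
$$\mathbb E\|Xh\|^2\le\frac{JM}{m\,\sigma'(2B)^2}.$$
By (1) and Theorem 3, $\|Xh\|^2\ge c_\gamma J\mathcal A(h)$. This proves the upper bound.

For the circle method, let $\boldsymbol\beta$ be $B/2$ times the centered version of (3). Then $\pm\boldsymbol\beta\in\Theta$, and both induce the same distribution of the data. The centered wave has $\mathcal A=J/2$ for odd $J$, and $\mathcal A=N/2+1-1/J\ge J/2$ for even $J$. By the parallelogram identity, the average of the risks of any estimator at $\boldsymbol\beta$ and $-\boldsymbol\beta$ is at least $\mathcal A(\boldsymbol\beta)/J\ge B^2/8$. ∎
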